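# The expected length of the elastic net path for a fixed design

Claude

*Autonomous unpublished manuscript*

**Summary.** Algorithm LARS-EN was proposed as a way to obtain the whole elastic net path for about the price of one least squares fit. This requires the path to have few steps. We count the steps when the $p$ standardized predictors are fixed and the only randomness is the Gaussian error in the response. If the ridge parameter is at least a fixed fraction of the largest eigenvalue of the correlation matrix, the expected number of steps is at most $(p\zeta)^{1+o(1)}$, where $\zeta$ is the root-mean-square marginal $z$-score. Nothing is assumed about the sample size, the small eigenvalues or sparsity. The ridge term is essential. There are problems with largest eigenvalue at most 5 on which the lasso takes exponentially many steps with high probability, whereas the elastic net with any fixed positive ridge parameter takes $p^{1+o(1)}$ on average. For unrestricted designs we prove a polynomial bound. With $n=p$, unit ridge parameter and signal-to-noise ratio at most 1, the worst problem takes $p^2$ steps, up to logarithmic factors.

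*Keywords:* Average case complexity; Elastic net; Gaussian noise; LARS algorithm; Lasso; Regularization path

## 1. Introduction and motivation

We consider the model
$$y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
with a fixed $n\times p$ design $X=(x_1|\dots|x_p)$ whose columns have unit length. The mean $\mu$ is arbitrary and $\sigma>0$. The elastic net of Zou and Hastie (2005) is $1+\lambda_2$ times the minimizer of
$$|y-X\beta|^2+\lambda_2|\beta|^2+\lambda_1|\beta|_1. \tag{1}$$
For fixed $\lambda_2$ it is piecewise linear in $\lambda_1$. Their algorithm LARS-EN, which builds on Osborne *et al.* (2000) and Efron *et al.* (2004), follows this path and takes a step whenever a variable enters or leaves the model. They put its cost at that of one ordinary least squares (OLS) fit. When $n$ and $p$ are comparable, this presumes about $p$ steps.

Experience supports the presumption, but worst case theory does not, a contrast that Schmelzer and Hastie (2026) have recently noted again. Three kinds of result are available.

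(a) A lasso path can have $(3^p+1)/2$ segments (Mairal and Yu, 2012).

(b) The path is short when the predictors are nearly orthogonal and the response is an exact sparse combination of them (Donoho and Tsaig, 2008).

(c) The lasso path has polynomial length after every entry of $X$ is randomly perturbed (Li and Singer, 2018); see also Sharma (2026).

The work in (c) is the closest to ours. Neither (b) nor (c) covers a given design with strongly correlated or linearly dependent columns, which is the situation for which the elastic net was made. The response, however, is already noisy. We ask whether that noise is enough.

It is enough for the elastic net, and it is not enough for the lasso. In Section 2 we bound the expected number of steps by a polynomial, for every design and every $\lambda_2>0$. Section 3 contains the main result, a nearly linear bound when $\|X\|^2/\lambda_2$ is bounded. In Section 4 we construct problems on which the lasso path is exponentially long despite the noise, and on which our bounds are nearly attained. Proofs are in Appendix A.

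## 2. The number of steps

### 2.1. Definition

For each $j$, the set of $\lambda_1>0$ at which the $j$th coefficient is non-zero is a finite union of maximal open intervals. Count the positive end points of each interval, and let $N$ be the total over all intervals and all $j$. Thus $N$ is the number of entries and exits along the whole path. It is the same for the naïve and the rescaled elastic net.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Define
$$\kappa=1+\frac{\|X\|^2}{\lambda_2},\qquad \kappa_j=1+\frac1{\lambda_2}\sum_{i=1}^p(x_i^Tx_j)^2,\qquad \zeta^2=1+\frac{|X^T\mu|^2}{p\sigma^2}.$$
Then $\kappa_j\le\kappa\le1+p/\lambda_2$. The quantity $\zeta^2$ is the expected mean square of the marginal $z$-scores $x_j^Ty/\sigma$.

### 2.2. A counting formula

Put $\lambda=\lambda_1/2$ and $\nu=1/\lambda_2$. Let $r$ be the residual of the minimizer $\hat\beta$ of criterion (1), and let $c=X^Tr$. The optimality conditions are
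$$\hat\beta_j=\nu(|c_j|-\lambda)_+\operatorname{sgn}(c_j).\tag{2}$$
Let $D$ be the diagonal matrix with entries $I(|c_j|>\lambda)$, let $s=\operatorname{sgn}(\hat\beta)$, and set
$$M=(I+\nu XDX^T)^{-1},\qquad K=\nu X^TMX,\qquad u=X^TMy.$$
Equation (2) gives
$$r=M(y+\nu\lambda Xs),\qquad c=u+\lambda Ks.\tag{3}$$
On each segment of the path, $c_j/\lambda$ therefore has derivative $-u_j/\lambda^2$. We call $u_j$ the *velocity* of variable $j$. The following is a form of the crossing formula of Kac (1943).

*Lemma 1.* Let
$$G(\lambda)=\sup_{0<\delta\le\lambda}\frac1\delta\,E\sum_j|u_j|\,I(\lambda<|c_j|\le\lambda+\delta).$$
Then $E(N)\le\int_0^\infty G(\lambda)\,d\lambda/\lambda$.

### 2.3. A bound for every design

*Theorem 1.* Let $S=\sqrt{\min(n,p)}+|\mu|/\sigma$. There is an absolute constant $C$ such that, for every design and every $\lambda_2>0$,
$$E(N)\le CS\log(2\kappa pS)\sum_{j=1}^p\sqrt{\kappa_j}\ \le\ CSp\sqrt{1+p/\lambda_2}\,\log(2\kappa pS).$$

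This is in the spirit of the bound of Kelner and Spielman (2006) for the simplex method, in which the constraint matrix is also left unperturbed. There each constraint receives its own independent perturbation. Here $p$ variables share $n$ errors, and $p$ may be much larger than $n$.

## 3. Nearly linear length

### 3.1. Deficiency of the general bound

Suppose that $n$ and $p$ are comparable, and that $\kappa$ and the signal-to-noise ratio $|\mu|^2/(n\sigma^2)$ are bounded. Theorem 1 then gives about $p^{3/2}$ steps. The loss comes from allowing every velocity to be as large as $|y|$, although the sum of their squares is only of order $|y|^2$.

This constraint is hard to use. Lemma 1 samples $u_j$ only when variable $j$ is at its threshold, and these are different events for different $j$. We must rule out the possibility that the velocity concentrates on whichever variables are about to enter or leave.

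### 3.2. The main result

*Theorem 2.* For every $\kappa_0>1$ there is a constant $C$ such that, for all $n$, $p$, $X$, $\mu$, $\sigma$ and $\lambda_2>0$ with $\kappa\le\kappa_0$,
$$E(N)\le p\zeta\exp\{C\log^{5/6}(3p\zeta)\}.$$

In particular, for bounded $\kappa$ the path has expected length at most $p^{1+o(1)}$ whenever $\zeta=p^{o(1)}$. The design may have repeated columns, and $p$ may exceed $n$.

### 3.3. Borderline variables

Define the *borderline set*
$$B(\delta)=\{j:\ \bigl||c_j|-\lambda\bigr|\le\delta\}.$$
For bounded $\kappa$, a given variable is borderline with probability $O(\delta/\sigma)$. The next lemma says that the borderline variables carry little more than this share of the total squared velocity.

*Lemma 2.* If $\kappa\le\kappa_0$, then for all $\lambda,\delta>0$
$$E\sum_{j\in B(\delta)}u_j^2\le\delta\sigma\,p\zeta^2\exp\{C\log^{5/6}(3p\zeta)\},$$
where $C$ depends only on $\kappa_0$.

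To prove it we reveal the noise gradually. At each stage the variables whose status is still in doubt form a thin random subset of those in doubt before. A fixed matrix restricted to such a set is close to a sparse matrix, much as for the independently sampled submatrices of Bourgain and Tzafriri (1987) and Rudelson and Vershynin (2007).

The difficulty is that the interaction matrix $K$ depends on the same noise as the set. We expand $K$ in products of factors, each belonging to one stage. Every product omits two consecutive stages, and the noise revealed in those stages does the thinning. Once the interactions are known to be nearly sparse, we iterate a decay estimate over scales, a device that is familiar from elliptic regularity theory (Avellaneda and Lin, 1987).

### 3.4. Computation: the cost of LARS-EN

Suppose that no two columns are parallel. Then variables enter and leave one at a time with probability 1 (Appendix A.1). After $X^TX$ has been formed, each step takes $O(p^2)$ arithmetic operations, so the total is $O(np^2+Np^2)$.

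If $\|X\|$, $1/\lambda_2$ and the signal-to-noise ratio are bounded, then $p\le n\|X\|^2=O(n)$ and $p\zeta^2=O(n)$. By theorem 2 the expected cost is at most $n^{1+o(1)}p^2$. Under these conditions the path costs as much as one OLS fit, up to a factor $n^{o(1)}$.

## 4. Problems with long paths

For the lasso, whose solution need not be unique, a lower bound on $N$ refers to every solution path.

*Theorem 3.*

(a) For $p=11m$ with $m\ge2$, there is a problem with $\|X\|^2\le5$ and $\zeta=O(\sqrt{\log p})$ on which the lasso has $N\ge2^{m-2}$ with probability at least $1-1/m$.

(b) Fix $a>1$ and let $p$ be sufficiently large. Suppose that $n\ge\log^2p$, $p^{-a}\le\lambda_2\le p^{1-1/a}$ and $p^{1/a}\le S_0\le p^a$. Then there is a problem with $|\mu|\le S_0\sigma$ on which
$$E(N)\ge \frac{S_0\,p\sqrt{p/\lambda_2}}{\log^{9}p}.$$

(c) For every $\epsilon\in(0,1)$ there are constants $\kappa_0$ and $c>0$, and problems with $\kappa\le\kappa_0$ and arbitrarily large $\zeta$, on which $E(N)\ge cp\zeta^{1-\epsilon}$.

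On the problems in part (a), theorem 2 gives $E(N)\le p^{1+o(1)}$ for every fixed $\lambda_2>0$. Any fixed amount of ridge penalty thus turns an exponentially long path into a nearly linear one.

Part (b) shows that, in its range, the second bound of theorem 1 is sharp up to logarithms when $S_0\ge\sqrt{\min(n,p)}$. For $n=p$, $\lambda_2=1$ and $S_0=\sqrt n$, both bounds are $p^2$ up to logarithms. It also shows that the condition on $\kappa$ in theorem 2 cannot be dropped. Part (c) shows that the power of $\zeta$ in theorem 2 cannot be lowered.

All three parts use one design, in which each level folds the motion of the preceding level in two. Folding is the mechanism of the cube of Goldfarb (1983), which Gärtner *et al.* (2012) applied to support vector machine paths. Here it must survive both the noise and the ridge penalty.

*Lemma 3.* Let $m\ge2$ and $R\ge1$ be integers. Suppose that
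$$0<\eta\le\tfrac12,\qquad \tfrac25\le\theta\le1-\eta,\qquad g\ge\max\{1,(2+\eta)\theta\},\qquad h:=\tfrac12(1-\eta)\theta g\le1,$$
and that $0\le\lambda_2\le R\eta^3h^m/120$, with $R=1$ if $\lambda_2=0$. There are a $(10m+1)\times11mR$ design and a mean $\mu$ with
$$\|X\|^2\le5R,\qquad |\mu|\le26\sqrt m,\qquad 1\le|X^T\mu|/\sqrt p\le24,$$
for which the following holds. If $\sigma\le c_0\eta^2g^{-m}/\sqrt{\log m}$, where $c_0>0$ is an absolute constant, then $N\ge R\,2^{m-2}$ with probability at least $1-1/m$.

With one more observation, a rotation makes the columns centred as well as of unit length.

## 5. Discussion

The ridge term was added to the lasso for statistical reasons. We have shown that it also has a computational role. It guarantees that noise in the response moves each residual correlation at a definite rate, and this destroys the fine structure on which a very long path depends.

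Our upper bounds concern expectations under Gaussian errors. Theorem 2 is asymptotic in character, and we have not optimized its constant. Since $\|X\|^2\ge p/n$, it applies to the $p\gg n$ case only when $\lambda_2$ is at least of order $p/n$. For smaller $\lambda_2$ we have only theorem 1. We do not know whether the factor multiplying $p\zeta$ in theorem 2 can be replaced by a polynomial in $\kappa$ and $\log(3p\zeta)$.

## Appendix A: Proofs

By scale invariance we take $\sigma=1$ in Sections A.1–A.6.

### A.1. Preliminaries and proof of lemma 1

By equation (2), the map $r\mapsto y$ is the gradient of a convex function whose Hessian lies between $I$ and $\kappa I$. Its inverse satisfies $r(0)=0$ and
$$|r(y)-r(y')|\le|y-y'|,\qquad \{r(y)-r(y')\}^T(y-y')\ge|y-y'|^2/\kappa.\tag{4}$$
Along any line parallel to $x_j$, therefore, $c_j$ increases at rate at least $1/\kappa$. The part of the line on which $j\in B(\delta)$ has length at most $4\kappa\delta$. If $y$ is Gaussian with covariance $w^2I$, it follows that
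$$\Pr\{j\in B(\delta)\}\le2\kappa\delta/w.\tag{5}$$
In particular $B(0)$ is empty for almost every $y$, and at such $y$ the Jacobian of $r$ is $M$.

For any 0–1 diagonal matrix $D$ we have $I/\kappa\preceq M\preceq I$ and $\|K\|\le\kappa-1$. Each row of $K$ has norm at most $\sqrt{\kappa\nu}$, and $\nu\le\kappa$. Since $X^TM=(I-KD)X^T$,
$$|X^TMv|\le\kappa|X^Tv|\qquad\text{for all }v.\tag{6}$$

To prove lemma 1, fix $y$. Next to each entry or exit of variable $j$ there is an interval on which $|c_j|/\lambda$ moves monotonically between 1 and a larger value. For a given $j$ these intervals can be taken disjoint. Hence
$$N\le\liminf_{\tau\downarrow0}\frac1\tau\sum_j\int_0^\infty\frac{|u_j|}{\lambda^2}\,I\{\lambda<|c_j|\le(1+\tau)\lambda\}\,d\lambda.$$
Take expectations, apply Fatou's lemma and put $\delta=\tau\lambda$.

For the claim in Section 3.4, suppose that no two columns are parallel. At $\lambda=1$, the residuals with two of the $|c_j|$ equal to 1 lie in finitely many affine subspaces of codimension 2. So do the corresponding responses, because $r\mapsto y$ is piecewise affine. By homogeneity in $(y,\lambda)$, a tie anywhere on the path puts $y$ in the cone over this set, which has measure 0.

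### A.2. Proof of theorem 1

The path depends on $y$ only through $X^Ty$. We may therefore work in the column space of $X$, of dimension at most $\min(n,p)$.

Let $m_j=x_j^TMx_j$. The Cauchy–Schwarz inequality gives $m_j\ge1/(x_j^TM^{-1}x_j)\ge1/\kappa_j$, and
$$|u_j|\le\sqrt{m_j}\,|y|\le\sqrt{\kappa_j}\,m_j|y|.$$
Write $\varepsilon=\varepsilon^\perp+tx_j$ and condition on $\varepsilon^\perp$. Since $c_j$ is increasing in $t$ with derivative $m_j$,
$$\int m_j\,I(\lambda<|c_j|\le\lambda+\delta)\,dt\le2\delta.$$
On this event $\lambda<|y|\le Y+|t|$, where $Y=|\mu|+|\varepsilon^\perp|$. The normal density $\phi$ satisfies $\sup_t(Y+|t|)^i\phi(t)\le C(Y+1)^i$ for $i=1,2$. Using either $|y|$ or its upper bound $|y|^2/\lambda$, we obtain
$$G(\lambda)\le C\min(S,S^2/\lambda)\sum_j\sqrt{\kappa_j}.\tag{7}$$

If $|c_j|\le2\lambda$, equation (3) gives $|u_j|\le2\lambda+\lambda\sqrt{\kappa\nu p}\le3\kappa\lambda\sqrt p$. By inequality (5),
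$$G(\lambda)\le6\kappa^2p^{3/2}\lambda.\tag{8}$$
Apply lemma 1, using inequality (8) for $\lambda\le\kappa^{-2}p^{-3/2}$ and inequality (7) elsewhere. This proves theorem 1.

### A.3. The borderline set is thin

We use three standard facts, in which $\xi$ and $\xi'$ are independent standard normal vectors.

(i) If $f$ is 1-Lipschitz, then $E\exp\{f(\xi)-Ef(\xi)\}\le e^{1/2}$ (Boucheron *et al.* (2013), theorem 5.5).

(ii) If $F$ is a Lipschitz matrix-valued function and $\ell\ge1$, then
$$E\|F(\xi)-EF(\xi)\|^\ell\le(\pi/2)^\ell E\|\partial_{\xi'}F(\xi)\|^\ell,$$
where $\partial_{\xi'}$ is the directional derivative (Pisier (1986), theorem 2.2).

(iii) For fixed symmetric $p\times p$ matrices $A_j$,
$$\Pr\Bigl(\Bigl\|\sum_j\xi_jA_j\Bigr\|\ge t\Bigr)\le2p\exp\Bigl\{-t^2\Big/\Bigl(2\Bigl\|\sum_jA_j^2\Bigr\|\Bigr)\Bigr\}$$
(Tropp (2012), theorem 4.1).

*Lemma 4.* Let $y$ be Gaussian with any mean and covariance $w^2I$. Let $B=B(\tau w)$, where $\tau>0$.

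(a) For fixed $a_j\in[0,1]$,
$$E\,2^{(\nu/\kappa)\sum_{j\in B}a_j}\le\exp\Bigl(2\tau\nu\sum_ja_j\Bigr).$$

(b) Let $t_j\in\mathbb R^p$ be fixed, with $\|\sum_jt_jt_j^T\|\le b^2$, and let $\ell\ge\log(3p)$. With probability at least $1-e^{-\ell}$,
$$\Bigl\|\sum_{j\in B}t_jt_j^T\Bigr\|\le4\kappa\tau b^2+C\tau^{-1}\sqrt\ell\,\|X\|\,b\max_j|t_j|.$$

*Proof.* (a) Let $T$ index linearly independent columns, with Gram determinant $d_T\in(0,1]$. Condition on the component of $y$ orthogonal to their span. By expression (4), the component of $y$ in the span is then a $\kappa$-Lipschitz function of the component of $r$ in the span. The event $T\subseteq B$ confines the latter to a set of volume at most $(4\tau w)^{|T|}/\sqrt{d_T}$. Thus
$$\Pr(T\subseteq B)\le(2\kappa\tau)^{|T|}/\sqrt{d_T}.$$

The matrix $\Pi=(\nu/\kappa)\sum_{j\in B}a_jx_jx_j^T$ has eigenvalues in $[0,1]$, so $2^{\operatorname{tr}\Pi}\le\det(I+\Pi)$. By the Cauchy–Binet formula,
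$$E\det(I+\Pi)=\sum_Td_T\Pr(T\subseteq B)\prod_{j\in T}\frac{\nu a_j}\kappa\le\prod_j(1+2\tau\nu a_j).$$

(b) Write $y=E(y)+w\xi$ and $\psi(x)=\min\{1,(2-x)_+\}$. The sum in question is dominated by
$$F(\xi)=\sum_j\psi\Bigl(\frac{\bigl||c_j|-\lambda\bigr|}{\tau w}\Bigr)t_jt_j^T.$$
Inequality (5) gives $\|EF\|\le4\kappa\tau b^2$.

Given $\xi$, we have $\partial_{\xi'}F=\sum_j\gamma_jt_jt_j^T$. Here $\gamma$ is $\tau^{-1}X^TM\xi'$ with each entry multiplied by 0, 1 or $-1$, so its covariance is at most $\tau^{-2}\|X\|^2I$. By Jensen's inequality, increasing the covariance to this bound can only increase the moments of the norm.

Since $\|\sum_j(t_jt_j^T)^2\|\le b^2\max_j|t_j|^2$, facts (ii) and (iii) give
$$(E\|F-EF\|^\ell)^{1/\ell}\le C\tau^{-1}\sqrt\ell\,\|X\|\,b\max_j|t_j|.$$
Markov's inequality completes the proof. ∎

### A.4. Interactions between borderline variables

In Sections A.4–A.6, constants $C$ depend only on $\kappa_0$. Fix $\lambda>0$. Put $V=E|X^Ty|^2=p\zeta^2$ and $P=\max(V,P_0)$, where $P_0=P_0(\kappa_0)$ is sufficiently large. Set
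$$L=\log P,\qquad \ell=L^2,\qquad m=\lceil L^{1/3}\rceil,\qquad J=2m+2,$$
$$\rho=\exp(-L^{1/2}),\qquad\vartheta=\exp(-L^{1/4}).$$
An event holds *with overwhelming probability* if it fails with probability at most $P^Ce^{-\ell}$. We shall intersect at most $P^C$ such events.

Let $W$ be a standard Brownian motion in $\mathbb R^n$, and write $y=\mu+W_1$. For $0<w\le1$, let $y_w=\mu+W_{1-w^2}$, and let $\mathcal F_w$ be the history of $W$ up to time $1-w^2$. Given $\mathcal F_w$, the response is $N(y_w,w^2I)$. Define the $\mathcal F_w$-measurable objects
$$c^w=E(c\mid\mathcal F_w),\qquad D_w=\operatorname{diag}\{I(|c_j^w|>\lambda)\},\qquad B_w=\{j:\bigl||c_j^w|-\lambda\bigr|\le2\ell w\}.$$
Also let
$$H_w=w^{-1}\max_j\max\{|c_j-c_j^w|,\ |x_j^T(y-y_w)|\}.$$
Given $\mathcal F_w$, this is a 1-Lipschitz function of $(y-y_w)/w$. Fact (i), applied to each term, gives $E(e^{H_w}\mid\mathcal F_w)\le7p$. So $H_w\le\ell$ with overwhelming probability, and on that event
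$$\operatorname{supp}(D-D_w)\subseteq B(\ell w)\subseteq B_w\subseteq B(3\ell w).\tag{9}$$

A subscript $(k)$ will denote the scale $w=\rho^k$. By expression (9), the sets $B_{(0)},\dots,B_{(J+1)}$ are decreasing with overwhelming probability. Apply lemma 4, part (a), conditionally on $\mathcal F_{(k)}$ with $\tau=3\ell\rho$. For any $\mathcal F_{(k)}$-measurable weights $a_j\in[0,1]$, it shows that with overwhelming probability
$$\nu\sum_ja_j\le\kappa/\rho\quad\Longrightarrow\quad\nu\sum_{j\in B_{(k+1)}}a_j\le C\ell.\tag{10}$$

To *restrict* a matrix to a set is to replace all other rows and columns by 0. We use the norm
$$\|T\|_\circ=\|T\|+\nu^{-1/2}\max_j|\text{row }j\text{ of }T|.$$
It satisfies $\|TT_1\|_\circ\le\|T\|_\circ\|T_1\|$, and multiplication on either side by a diagonal contraction does not increase it. Also $\|\nu X^TAX\|_\circ\le2\kappa\|A\|$. Finally, recall Schur's test: the operator norm is at most any common bound on the absolute row and column sums.

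*Lemma 5.* Let $A$ be $\mathcal F_{(k)}$-measurable with $\|A\|\le1$, and let $T$ be the restriction of $\nu X^TAX$ to $B_{(k+2)}$. There is an $\mathcal F_{(k+2)}$-measurable decomposition $T=T'+T''$ such that, with overwhelming probability, the absolute row and column sums of $T'$ are at most $C\ell$ and $\|T''\|_\circ\le C\ell\rho^{1/8}$.

*Proof.* Let $a_{ij}=\min\{1,(x_i^TAx_j)^2/\rho\}$. Call an entry heavy if $a_{ij}=1$ and light otherwise. Let $T'$ and $T''$ be the heavy and light parts of $T$. Every row and column of $(a_{ij})$ satisfies the hypothesis of implication (10).

First restrict $\nu X^TAX$ to $B_{(k+1)}$. Its entries are at most $\nu$ in absolute value. By implication (10), its heavy part has absolute row and column sums at most $C\ell$. Its light part therefore has norm at most $\kappa+C\ell$. Again by implication (10), the rows $t_i$ of the light part satisfy $|t_i|^2\le C\nu\rho\ell$.

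These rows are $\mathcal F_{(k+1)}$-measurable. Apply lemma 4, part (b), conditionally on $\mathcal F_{(k+1)}$ with $\tau=\rho^{1/4}$. Since $\tau\ge3\ell\rho$, expression (9) shows that the resulting borderline set contains $B_{(k+2)}$. Using $\sqrt\nu\|X\|\le\sqrt\kappa$, we find
$$\|T''\|^2\le C\rho^{1/4}\ell^2+C\rho^{-1/4}\sqrt\ell\,\|X\|\,\ell\sqrt{\nu\rho\ell}\le C\ell^2\rho^{1/4}.$$
The bound on $|t_i|$ controls the other term of $\|T''\|_\circ$. ∎

*Lemma 6.* Let $w_*=\rho^{J+1}$. There are $\mathcal F_{w_*}$-measurable sets $I_1,\dots,I_p$ of variables, with
$$\nu\,\#\{j:i\in I_j\}\le C\ell\qquad\text{for every }i,\tag{11}$$
such that the following holds with overwhelming probability. The restriction of $K$ to $B_{w_*}$ equals $K^\flat+K^\sharp$, where $\|K^\sharp\|\le\vartheta$, and row $j$ of $K^\flat$ is supported on $I_j$ and has squared norm at most $C\nu$.

*Proof.* *Step 1: expansion.* Let $Q=I-M^{-1}/\kappa$, so that $0\preceq Q\preceq(1-1/\kappa)I$. Then
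$$\Bigl\|M-\kappa^{-1}\sum_{i=0}^mQ^i\Bigr\|\le e^{-m/\kappa}.$$
Write $D=\sum_{k=0}^{J+1}E_k$, where
$$E_0=D_{(0)},\qquad E_k=D_{(k)}-D_{(k-1)}\quad(1\le k\le J),\qquad E_{J+1}=D-D_{(J)}.$$
Correspondingly $Q=\sum_kQ_k$, where $Q_k=-\nu XE_kX^T/\kappa$ for $k\ge1$, and $Q_0$ has the additional term $(1-1/\kappa)I$. Each $Q_k$ has norm at most 1, and it is $\mathcal F_{(k)}$-measurable if $k\le J$. For $k\ge1$, expression (9) shows that $E_k$ is supported on $B_{(k-1)}$.

Up to an error of at most $2\kappa e^{-m/\kappa}$ in $\|\cdot\|_\circ$, the matrix $K$ is thus a sum of at most $(m+1)(J+2)^m$ terms
$$\kappa^{-1}\nu X^TQ_{k_1}\cdots Q_{k_i}X,\qquad 0\le i\le m.\tag{12}$$

*Step 2: a gap in the scales.* The labels in a term (12) miss at least one of the $m+1$ pairs $\{1,2\},\dots,\{J-1,J\}$. Let $\{k+1,k+2\}$ be such a pair. Factors with label at most $k$ are $\mathcal F_{(k)}$-measurable. In every other factor, the diagonal matrix is supported on $B_{(k+2)}$.

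Restrict the term to $B_{(J)}\subseteq B_{(k+2)}$, and cut it at these diagonal matrices. It becomes a product of at most $m+1$ matrices $T$ of the kind in lemma 5, interleaved with diagonal contractions.

Replace every $T$ by $T'$, and call the sum of the resulting terms $K'$. Both $\|T\|_\circ$ and $\|T'\|_\circ$ are at most $C$. By telescoping, the total change in $\|\cdot\|_\circ$ is at most
$$(m+1)^2(J+2)^mC^{m+1}\ell\rho^{1/8}=\exp\{O(L^{1/3}\log L)-L^{1/2}/8\}.$$
Hence $K'$ is within $Ce^{-m/\kappa}$, in $\|\cdot\|_\circ$, of the restriction of $K$ to $B_{(J)}$. In particular its rows have squared norm at most $C\nu$.

*Step 3: a final thinning.* In each term of $K'$, delete the diagonal contractions and replace each $T'$ by its entrywise absolute value. Call the sum $\Gamma$. It is $\mathcal F_{(J)}$-measurable, and $|K'_{ji}|\le\Gamma_{ji}$. Its row and column sums are at most
$$(m+1)(J+2)^m(C\ell)^{m+1}\le\rho^{-1/2}.$$

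Apply implication (10) with $k=J$ to every row and column of the weights $\min\{1,\Gamma_{ji}/(\nu\sqrt\rho)\}$. For $j\in B_{w_*}$ put
$$I_j=\{i\in B_{w_*}:\Gamma_{ji}>\nu\sqrt\rho\},$$
and let $I_j$ be empty otherwise. With overwhelming probability, inequality (11) holds, and the other entries of $\Gamma$ on $B_{w_*}$ have row and column sums at most $C\ell\sqrt\rho$. If inequality (11) fails, redefine every $I_j$ to be empty.

Let $K^\flat$ consist of the entries $K'_{ji}$ with $i\in I_j$. By Schur's test the remainder has norm at most $Ce^{-m/\kappa}+C\ell\sqrt\rho\le\vartheta$. ∎

### A.5. Proof of lemma 2

Let $\Phi(\delta)=E\sum_{j\in B(\delta)}u_j^2$. Define $M_w$ and $K_w$ by using $D_w$ in place of $D$. Put $u^w=X^TM_wy_w$ and $\Delta=D-D_w$. The resolvent identity gives
$$u=u^w-K\Delta u^w+X^TM(y-y_w),\tag{13}$$
$$u^w=u+K_w\Delta u-X^TM_w(y-y_w).\tag{14}$$
By inequality (6), the last term in each identity has mean squared norm at most $\kappa^2pw^2$.

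Inequality (6) also bounds $E|u|^4$ and $E|u^w|^4$ by $CP^2$. By the Cauchy–Schwarz inequality, the exceptional events of Section A.4 therefore contribute at most $P^{-9}$ to the expectations below in which they are discarded. From expressions (9) and (14),
$$E\sum_{j\in B_w}(u_j^w)^2\le C\Phi(3\ell w)+Cpw^2+P^{-9}.\tag{15}$$

*Large widths.* If $\delta\ge\vartheta w_*$, then
$$\Phi(\delta)/\delta\le\kappa^2V/(\vartheta w_*)\le V\exp(CL^{5/6}).\tag{16}$$

*Intermediate widths.* Let $P^{-4}\le x\le w_*$ and $w=x/(3\ell)$. With overwhelming probability $B(\vartheta x)\subseteq B_w\subseteq B_{w_*}$. The variables
$$U_j=I(j\in B_w)\Bigl\{(u_j^w)^2+\nu\sum_{i\in I_j\cap B_w}(u_i^w)^2\Bigr\}$$
are $\mathcal F_w$-measurable. By inequality (11), $\sum_jU_j\le C\ell\sum_{j\in B_w}(u_j^w)^2$.

Identity (13) and lemma 6 give, with overwhelming probability,
$$\sum_{j\in B(\vartheta x)}u_j^2\le C\sum_{j\in B(\vartheta x)}U_j+C\vartheta^2\sum_{j\in B_w}(u_j^w)^2+C|X^T(y-y_w)|^2.$$
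By inequality (5), $\Pr\{j\in B(\vartheta x)\mid\mathcal F_w\}\le6\kappa\ell\vartheta$. Take expectations and use inequality (15). Since $x\le w_*\le\vartheta$, the result is
$$\frac{\Phi(\vartheta x)}{\vartheta x}\le C\ell^2\,\frac{\Phi(x)}x+Cp.$$

Every $\delta\ge P^{-4}$ is reached from the range of inequality (16) in at most $4L^{3/4}+1$ such steps. Together they lose a factor $\exp\{O(L^{3/4}\log L)\}$. Thus
$$\Phi(\delta)\le\delta V\exp(CL^{5/6}),\qquad\delta\ge P^{-4}.\tag{17}$$

*Small widths.* Let $\delta<P^{-4}$ and $w=P^{-3}$. Now define
$$U_j=I(j\in B_w)\Bigl\{(u_j^w)^2+\nu\sum_{i\in B_w}(u_i^w)^2\Bigr\}.$$
Apply lemma 4, part (a), unconditionally, with all $a_j=1$ and $\tau=3\ell w$. It shows that $\nu\,\#B_w\le C\ell$ with overwhelming probability. Inequalities (15) and (17) then give
$$E\sum_jU_j\le wV\exp(CL^{5/6}).$$

Suppose that $j\in B(\delta)$. If $H_w\le\ell$, use identity (13) and the bound $\sqrt{\kappa\nu}$ on the rows of $K$. If $H_w>\ell$, use $|u|\le\kappa|X^Ty|$. Since $|X^T(y-y_w)|^2\le pw^2H_w^2$, in both cases
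$$u_j^2\le CU_j+C\bigl(e^{-\ell}|X^Ty_w|^2+pw^2\bigr)e^{H_w}.$$

Every 1-Lipschitz function $f$ on the line satisfies
$$\sup_te^{f(t)}\phi(t)\le e^{f(0)}\le e\int e^{f(t)}\phi(t)\,dt.$$
Apply this along lines parallel to $x_j$, together with the length bound of Section A.1. We obtain
$$E\bigl[e^{H_w}I\{j\in B(\delta)\}\mid\mathcal F_w\bigr]\le C(\delta/w)E(e^{H_w}\mid\mathcal F_w)\le Cp\delta/w.$$
Summing over $j$, and using inequality (5) for the terms $U_j$,
$$\Phi(\delta)\le\frac{C\delta}w\Bigl\{E\sum_jU_j+p^2(e^{-\ell}V+pw^2)\Bigr\}\le\delta V\exp(CL^{5/6}).$$
Since $L\le C\log(3p\zeta)$, lemma 2 follows.

### A.6. Proof of theorem 2

By the Cauchy–Schwarz inequality, lemma 2 and inequality (5),
$$G(\lambda)\le\sup_{\delta>0}\delta^{-1}\{2\kappa p\delta\,\Phi(\delta)\}^{1/2}\le p\zeta\exp(CL^{5/6}).\tag{18}$$

If any variable is active then $|X^Ty|>\lambda$, so inequality (6) gives $|u_j|\le\kappa|X^Ty|^2/\lambda$. On a line $\varepsilon=\varepsilon^\perp+tx_j$ we have $|X^Ty|\le|X^T(\mu+\varepsilon^\perp)|+\sqrt p\,|t|$. The part of this line on which $j\in B(\delta)$ has length at most $4\kappa\delta$. Integrating as in Section A.2 gives
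$$G(\lambda)\le CpV/\lambda.\tag{19}$$

In lemma 1, use inequality (8) for $\lambda\le P^{-2}$, inequality (19) for $\lambda\ge P^2$ and inequality (18) in between. This gives $E(N)\le C+4Lp\zeta\exp(CL^{5/6})$, which proves theorem 2.

### A.7. Proof of lemma 3

The notation introduced in Sections A.2–A.6 is no longer in force.

#### A.7.1. The design

Let $\chi=R/\lambda_2\in[960,\infty]$. For the lasso, formulae involving $\chi$ are read as limits. For $1\le k\le m$ put
$$F_k=\frac{\eta}{200}g^{1-k},\qquad a_k=\tfrac13\eta^2h^{k-1}F_k.$$
Put $b_1=20\theta F_1$ and $b_k=\theta a_{k-1}/2$ for $k\ge2$. The hypotheses give
$$40F_k/\chi\le\eta a_k,\qquad (1+\eta)a_k\le b_k\le\tfrac1{20}.\tag{20}$$

Take an orthonormal basis consisting of $e_0,\dots,e_m$ and $f_{ki}$, for $1\le k\le m$ and $1\le i\le9$. Let $f_k=(f_{k1}+\dots+f_{k8}-f_{k9})/3$. The design has $R$ copies of each $f_{ki}$ and of each
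$$x_k^\pm=\alpha_k(e_k\pm\theta e_{k-1})+\alpha_k'f_k.$$
With $\omega=7\chi/\{3(1+\chi)\}\ge2$, choose $\alpha_k'\in[0,1/\omega]$ and $\alpha_k>0$ so that
$$\alpha_k^2(1+\theta^2)+\alpha_k'^2=1,\qquad 1-\alpha_k'\omega=\alpha_kb_k.$$
This is possible by continuity, because $(1-\alpha_k'\omega)/\alpha_k$ runs from at least 1 to 0. We have $\alpha_k'\le\frac12$ and $\alpha_k^2\ge\frac38$.

The $f_{ki}$ form one orthonormal family. The $x_k^\pm$ form four more, according to the sign and the parity of $k$. Hence $\|X\|^2\le5R$.

Give $\mu$ the coordinate $10F_1$ on $e_0$, $F_k$ on $e_k$, 3 on $f_{k1},\dots,f_{k8}$ and 24 on $f_{k9}$. The stated bounds on $\mu$ hold, and $f_k^T\mu=0$.

Let $\delta=\eta F_m/6$. For a suitable $c_0$, with probability at least $1-1/m$ the noise has absolute value at most $\delta$ along every basis vector and every $f_k$. We work on this event.

Write $y_k=e_k^Ty>0$ and $Y_k=\sum_{i=k}^m\theta^{i-k}y_i$, with $Y_{m+1}=0$. Since $\theta/g\le1/(2+\eta)$, summing a geometric series gives, for $k\ge1$,
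$$4Y_k\le9F_k,\qquad y_k-\theta Y_{k+1}\ge F_k\Bigl(1-\frac\eta6-\frac{1+\eta/6}{1+\eta}\Bigr)\ge\frac{\eta F_k}3.\tag{21}$$

#### A.7.2. The optimality conditions

Let $t=1/\lambda$ range over $[1,4]$. The vector $q=tr$ minimizes
$$|q-ty|^2+\chi\sum_x(|x^Tq|-1)_+^2,$$
where the sum is over distinct columns. For the lasso the penalties become constraints.

We first solve a modified problem, with penalty $(x^Tq-1)^2$ for $x=f_{ki}$ and $(x^Tq-1)_+^2$ for $x=x_k^\pm$. Its solution is continuous in $t$ and has the form $q=ty-\sum_x\gamma_xx$, where the $\gamma_x$ are the multipliers.

Put $z_k=e_k^Tq$, $v_k^\pm=\alpha_k\gamma_{x_k^\pm}\ge0$ and $v_k=v_k^++v_k^-$, with $v_0=v_{m+1}^\pm=0$. The $e_k$-co-ordinates give
$$z_k=ty_k-v_k-\theta(v_{k+1}^+-v_{k+1}^-).\tag{22}$$
The $f_{ki}$-co-ordinates give
$$\gamma_{f_{ki}}=\frac\chi{1+\chi}\Bigl(tf_{ki}^Ty-1-\frac{\alpha_k'}{\alpha_k}v_k\,f_k^Tf_{ki}\Bigr),\tag{23}$$
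and hence
$$(x_k^\pm)^Tq-1=\alpha_k(z_k\pm\theta z_{k-1}-b_k)+\frac{\alpha_k'}{1+\chi}\Bigl(tf_k^Ty-\frac{\alpha_k'}{\alpha_k}v_k\Bigr).\tag{24}$$

Comparing the two signs in equation (24) shows that $z_{k-1}(v_k^+-v_k^-)\ge0$. The larger of the two values is at most $v_k/(\alpha_k\chi)$, and it is non-negative if $v_k>0$. Therefore
$$z_k\le b_k-\theta|z_{k-1}|+4(v_k+\delta)/\chi,\tag{25}$$
$$z_k\ge b_k-\theta|z_{k-1}|-\eta a_k\qquad\text{if }v_k>0.\tag{26}$$

If $z_k>0$, equation (22) gives $z_k+v_k\le ty_k$. If $z_k<0$, it gives $v_k>0$. Hence $z_0\ge0$. For $k\ge1$, inequality (26) shows that the negative part $(z_k)_-$ is at most $\theta|z_{k-1}|$.

When $z_k\le0$ we also have $v_k\le ty_k+|z_k|+\theta v_{k+1}$. Since $\eta+\theta\le1$, backward induction on $k$ yields
$$v_k\le tY_k+(z_k)_-/\eta\le tY_k+|z_{k-1}|/\eta.\tag{27}$$

These bounds imply $|z_k|\le44F_1\le0.11$ and $v_k\le\frac14$. The multipliers (23) are then positive, and equation (24) gives $(x_k^\pm)^Tq>0$. So $q$ also satisfies the optimality conditions of the original problem.

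#### A.7.3. Folding

Let $k\ge1$. If $v_k=0$, then $z_k\ge0$, and expressions (21), (22) and (27) give $z_k\ge\eta F_k/3-\theta z_k/\eta$. Hence $z_k\ge\eta^2F_k/3\ge a_k$.

If $z_k>-a_k$, inequality (27) gives $v_k+\delta\le10F_k$. Combining these two facts with expressions (20), (25) and (26), we obtain
$$\min(a_k,\ b_k-\theta|z_{k-1}|-\eta a_k)\le z_k\le\max(-a_k,\ b_k-\theta|z_{k-1}|+\eta a_k).\tag{28}$$

At $t=1$ we have $0\le z_0\le11F_1$, so $z_1\ge a_1$. At $t=4$ we have $z_1\le-a_1$. Otherwise $v_1\le10F_1$, so $z_0\ge26F_1$, which contradicts expression (28).

For $k\ge2$, expression (28) shows that
$$z_{k-1}=0\ \Longrightarrow\ z_k\ge a_k,\qquad |z_{k-1}|\ge a_{k-1}\ \Longrightarrow\ z_k\le-a_k.$$
By continuity and induction, there are $2^{k-1}+1$ increasing values of $t$ at which $z_k$ is alternately at least $a_k$ and at most $-a_k$.

Consider these values for $k=m-1$. At each of them $z_m<0$. By equation (24), the column $x_m^\pm$ whose sign is opposite to that of $z_{m-1}$ has $|x^Tq|<1$, so it is inactive. The other column is active in every solution, because $ty_m-z_m>0$ and no further column involves $e_m$. When $\lambda_2>0$ all copies of a column have the same coefficient. Each copy of $x_m^+$ therefore changes status at least $2^{m-2}$ times, which proves lemma 3.

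### A.8. Proof of theorem 3

In each part, take the largest $\sigma$ that lemma 3 allows.

(a) Take $\lambda_2=0$, $R=1$, $\eta=\frac12$, $\theta=\frac25$ and $g=1$.

(b) Put $L=\log p$ and $T=\sqrt{p/\lambda_2}/L^3$. Take
$$m=\lfloor\log_2(S_0T/L^4)\rfloor,\qquad R=\lfloor p/(11m)\rfloor,$$
$$\eta=1/m,\qquad\theta=T^{-1/m},\qquad g=(2+\eta)\theta.$$
For large $p$, the number $m$ is of order $L$ and $4\le T\le2^m$, so $\frac12\le\theta\le1-\eta$. Also $h\le1$ and $h^{-m}\le4T^2$. The condition on $\lambda_2$ holds because $480m^3T^2\le R/\lambda_2$. Moreover
$$|\mu|/\sigma\le Cm^32^m/T\le S_0.$$

Add zero rows as needed, and fill any remaining columns with copies of a unit vector orthogonal to the construction. This does not affect the coefficients of the other columns. For large $p$,
$$E(N)\ge R\,2^{m-3}\ge S_0\,p\sqrt{p/\lambda_2}\,/L^9.$$

(c) Take $\theta=1-\eta$ and $g=2/(1-\eta)^2$, with $\eta$ so small that $g^{1-\epsilon}<2$. Then $h=1$. With $\lambda_2=R\eta^3/120$ we have $\kappa\le1+600/\eta^3$. As $m\to\infty$, the quantity $\zeta$ is of order $g^m\sqrt{\log m}$, and
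$$E(N)\ge p\,2^m/(88m)\ge cp\zeta^{1-\epsilon}.$$
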